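# THE SPECTRAL-MEMORY ORACLE FROM A SIGN INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential weighting of polar memories by Stein's unbiased risk estimate (SURE) satisfies an oracle inequality against the original-data rules (Anonymous, 2027). The obstacle to proving it is a score gradient that grows like the inverse square of a singular value and need not be integrable. The existing proof suppresses this term with a safety action. We show that its contribution to the selection response is nonnegative, by Weyl's inequality, so its size never has to be estimated. A one-sided integration by parts then covers the candidates and their mixture alike. The only moment estimate comes from the fact that a monotone function with values in $[-1,1]$ rises by at most two. We obtain the full oracle, with the same constants, signed response, switching comparators and predictable feedback. The shorter argument also assumes less: the safety action can be deleted, and a first moment of the signal suffices.

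## 1 INTRODUCTION

An optimizer that scores its gradient memories on the sample used to fit them must correct for that reuse. For polar updates the correction is explicit, but it blows up where a memory loses rank. We ask how much has to be known about this singularity to prove a risk bound.

Fix $m>r\ge1$, a noise level $\sigma>0$ and a horizon $T$. The observation in $\mathbb R^{m\times r}$ and the loss of an action $P$ with $\|P\|_{\rm op}\le1$ are

$$G_t=S_t+\sigma Z_t,\qquad \mathcal D(S_t,P)=\|S_t\|_*-\langle S_t,P\rangle. \tag{1}$$

Unmarked norms and inner products are Frobenius. The observations are adapted to a filtration $(\mathcal F_t)$, and *predictable* means $\mathcal F_{t-1}$-measurable. The matrix $Z_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. The signal $S_t$ is predictable, has arbitrary rank and spectrum, and satisfies $\mathbb E\|S_t\|<\infty$.

Our argument rests on one observation. Let $M$ have full column rank and singular values $s_1(M)\ge\dots\ge s_r(M)$, and let $P=\operatorname{polar}(M)=M(M^\top M)^{-1/2}$. For $h\ge0$, adding $hP$ raises every singular value by exactly $h$. Weyl's inequality, $|s_j(X+Y)-s_j(X)|\le\|Y\|_{\rm op}$ (Horn & Johnson, 2013), therefore gives

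$$s_j\big(M+h(P-C)\big)\ \ge\ s_j(M+hP)-h\ =\ s_j(M)\qquad\text{whenever }\|C\|_{\rm op}\le1. \tag{2}$$

The selection response differentiates each score in just such a direction, with $C$ equal to the mixture. The inverse singular values in the score cannot increase along it.

**Contributions.** We give a simpler proof of the main result of Anonymous (2027), their Theorem 3, and of the risk identities behind it. We call that paper *the source*. The new step is the sign of the singular response term (Lemma 1). It yields the identities without any regularity of the mixture at rank loss (Theorem 2), and hence the oracle with or without a safety action (Theorem 3). No lemma of the source is assumed. Weyl's inequality, elementary calculus, and monotone and dominated convergence are the only tools.

**Relation to Stein identities.** Gaussian integration by parts for risk estimation is due to Stein (1981). The polar derivative and its trace are known (Gawlik & Leok, 2016; Candès et al., 2013), and we rederive them. The closest precedent for our analytic step is Hansen (2017, Proposition 1). For estimators that are smooth off a small closed set, he replaces integrability of the partial derivatives by nonnegativity of the divergence. Lemma B.2 adapts his idea, using a cutoff of the kind standard for removable singularities (see Moonens et al., 2015). Hansen treats individual spectral estimators. Our addition is that a one-sided bound survives SURE weighting of polar maps.

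**Aggregation and online selection.** The model, the selector and the oracle inequality belong to the source, whose proof is the only earlier one we know. Differentiating exponential weights inside Stein's identity appears in Leung & Barron (2006) and Dalalyan & Salmon (2012). The sequential step is fixed share (Herbster & Warmuth, 1998) with a changing temperature. Appendix C rearranges the source's version of that step, and we claim no novelty for it.

## 2 A ONE-SIDED BOUND ON THE SELECTION RESPONSE

**Candidates and scores.** For $M$ of full column rank, put

$$\kappa(M)=(m-r)\sum_j\frac1{s_j}+\sum_{j<k}\frac2{s_j+s_k}. \tag{3}$$

The Jacobian of the polar map is symmetric and positive semidefinite with trace $\kappa$ (Lemma A.1). In particular, $\kappa$ is smooth at full rank.

Candidates are indexed by a finite set $I$. A *fitted* candidate has a predictable offset $B_{t,i}$, a predictable gain $a_{t,i}>0$, and

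$$M_{t,i}=B_{t,i}+a_{t,i}G_t,\qquad A_{t,i}=\operatorname{polar}(M_{t,i}),\qquad d_{t,i}=a_{t,i}\kappa(M_{t,i}). \tag{4}$$

These are defined almost surely, since $M_{t,i}$ is conditionally a nondegenerate Gaussian matrix. Every other candidate is a predictable isometry $A_{t,i}$, with $d_{t,i}=0$. Both kinds have $\|A_{t,i}\|^2=r$ and receive the score $u_{t,i}=\langle G_t,A_{t,i}\rangle-\sigma^2d_{t,i}$.

A predictable positive prior $\pi_t$ and a predictable temperature $\eta_t>0$ determine the weights, the mixture and the selection response:

$$q_{t,i}=\frac{\pi_{t,i}e^{\eta_tu_{t,i}}}{\sum_j\pi_{t,j}e^{\eta_tu_{t,j}}},\qquad Q_t=\sum_iq_{t,i}A_{t,i},\qquad \chi_t=\sum_iq_{t,i}\langle A_{t,i}-Q_t,\nabla u_{t,i}\rangle. \tag{5}$$

Here the gradient is in $G_t$ with the past frozen. Write $v_t=r-\|Q_t\|^2\in[0,r]$.

**The sign.**

**Lemma 1 (Outward monotonicity).** *If $M$ has full column rank and $\|C\|_{\rm op}\le1$, then $\langle\nabla\kappa(M),\operatorname{polar}(M)-C\rangle\le0$.*

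*Proof.* The expression (3) decreases in each singular value. By (2), $\kappa(M+h(\operatorname{polar}(M)-C))\le\kappa(M)$ for all $h\ge0$. Differentiate at $h=0$. □

Drop the time index and let $J_i$ be the Jacobian of $A_i$ in $G$. It is symmetric and positive semidefinite with trace $d_i$, so $\|J_i\|_{\rm op}\le d_i$. The product rule gives $\nabla u_i=A_i+J_iG-\sigma^2\nabla d_i$. Since $\|Q\|_{\rm op}\le1$ and $\|A_i-Q\|\le2\sqrt r$,

$$\chi=v+\sum_iq_i\langle A_i-Q,J_iG\rangle-\sigma^2\sum_iq_i\underbrace{\langle A_i-Q,\nabla d_i\rangle}_{\le0\text{ by Lemma 1}}\ \ge\ -2\sqrt r\,\|G\|\sum_id_i. \tag{6}$$

Only first powers of the inverse singular values remain on the right.

**Theorem 2 (Risk accounting without a safeguard).** *Suppose $\eta_t\le\bar\eta$ for a constant $\bar\eta$. Then every $u_{t,i}$ and $\eta_t\chi_t$ are integrable. With $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$,*

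$$\mathbb E_tu_{t,i}=\mathbb E_t\langle S_t,A_{t,i}\rangle, \tag{7}$$

$$\mathbb E_t\langle G_t-S_t,Q_t\rangle=\sigma^2\,\mathbb E_t\Big[\sum_iq_{t,i}d_{t,i}+\eta_t\chi_t\Big], \tag{8}$$

$$\mathbb E_t\Big[\sum_iq_{t,i}u_{t,i}-\sigma^2\eta_t\chi_t\Big]=\mathbb E_t\langle S_t,Q_t\rangle. \tag{9}$$

The proof, in Appendix B, has two steps. First, the right side of (6) is integrable because each entry of $A_i$ is a bounded monotone function of the matching entry of $G$. Second, Stein's identity needs only an integrable lower bound on the divergence. This applies to $\operatorname{div}A_i=d_i\ge0$ and, by (6), to $\operatorname{div}Q=\sum_iq_id_i+\eta\chi$.

## 3 THE ORACLE WITH OR WITHOUT A SAFETY ACTION

Fix $\epsilon_0\in[0,1)$. Give each of $N$ primary candidates the base mass $\omega_i=(1-\epsilon_0)/N$, and set $L=\log[N/(1-\epsilon_0)]$. If $\epsilon_0>0$, add a predictable isometry with index $0$ and mass $\omega_0=\epsilon_0$. This is the safety action. If $\epsilon_0=0$, omit it.

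Let the temperatures be predictable and nonincreasing, with $0<\underline\eta\le\eta_t\le\bar\eta$ for constants $\underline\eta,\bar\eta$. With $\gamma=1/(T+1)$ and $k_t=\eta_t/\eta_{t-1}$, the priors are

$$\pi_1=\omega,\qquad \pi_{t,i}=(1-\gamma)\frac{\omega_i^{1-k_t}q_{t-1,i}^{k_t}}{\sum_j\omega_j^{1-k_t}q_{t-1,j}^{k_t}}+\gamma\omega_i\quad(t\ge2). \tag{10}$$

The source's Algorithm 1 is the case $\epsilon_0>0$ with

$$\eta_t=\frac{\sqrt L}{\sigma\sqrt{r+\sum_{s<t}v_s}}\ \in\ \Big[\frac{\sqrt L}{\sigma\sqrt{rT}},\ \frac{\sqrt L}{\sigma\sqrt r}\Big]. \tag{11}$$

A comparator is a deterministic path $\ell\in\{1,\dots,N\}^T$. If it has $K$ constant runs, its risk and complexity are

$$B^{\rm raw}_\ell=\mathbb E\sum_t\mathcal D(S_t,A_{t,\ell_t}),\qquad C_K=KL+(K-1)\log\frac1\gamma+(T-K)\log\frac1{1-\gamma}. \tag{12}$$

**Theorem 3 (Original-data oracle).** *For every comparator $\ell$, the risk $R_Q=\mathbb E\sum_t\mathcal D(S_t,Q_t)$ satisfies*

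$$\boxed{R_Q\le B^{\rm raw}_\ell+C_K\,\mathbb E[\eta_T^{-1}]+\mathbb E\sum_t\Big[\sigma^2\eta_t\chi_t-\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}\Big],} \tag{13}$$

*and all these expectations are finite.*

The source proves (13) under the further conditions $\epsilon_0>0$, schedule (11) and $\mathbb E\|S_t\|^2<\infty$. As there, the theorem is the expectation of a pathwise inequality,

$$\sum_t\Big[u_{t,\ell_t}-\sum_iq_{t,i}u_{t,i}+\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}\Big]\le\frac{C_K}{\eta_T}, \tag{14}$$

with (7) and (9) turning scores into losses. Appendix C gives the details.

## 4 WHAT THE SIGN REPLACES AND ITS BOUNDARIES

**Comparison of the proofs.** Table 1 lists the analytic steps in the source's Appendices A and B.

| Step in the source | Here |
|---|---|
| Inverse moment from column distances, a noncentral Laplace transform and chi moments | A bounded monotone function rises by at most two |
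| Smoothed polar map, with bounds on its derivative | One scalar cutoff, shared by candidates and mixture |
| Spectral formula and size bound for $\nabla\kappa$ | The sign in Lemma 1 |
| Exponential decay of fitted weights against the safety action | Not needed |
| $C^1$ extension of the mixture across rank loss | Not needed |
| Polynomial bounds on weighted inverse powers | Not needed |

Table 1: Analytic ingredients of the two proofs of (13).

**Why a sign is needed.** Take the source's example $m=2$, $r=1$, $M=G$. Then $d=1/\|G\|$ and $\|\nabla u\|=1+\sigma^2/\|G\|^2$, whose mean is infinite. Bounding $|\chi|$ by $2\sqrt r\sum_i\|\nabla u_i\|$ therefore gives nothing. Smoothness is also unavailable once the safety action is removed. If all candidates are fitted with zero offset, then $Q=\operatorname{polar}(G)$, which has no continuous extension to rank-deficient matrices.

**What the safety action still provides.** The source also shows that the safeguarded mixture is $C^1$ and has an integrable full Jacobian. Our proof of the oracle uses neither fact. Appendix D recovers both, so that the regularity clause of the source's Theorem 2 is covered too.

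**Rectangularity.** The condition $m>r$ gives $\kappa\ge1/s_r$, which makes the cutoff error vanish in Lemma B.2. It cannot simply be dropped. As the source notes, for $m=r=1$ the action $\operatorname{sign}(G)$ has zero derivative almost everywhere and violates (7).

## 5 DISCUSSION AND CONCLUSION

The oracle involves only the divergence of the mixture, and the most singular part of that divergence is nonnegative. Its integrability is then a consequence of integration by parts, so it need not be established in advance. This removes the regularity analysis from the proof and the safety action from the hypotheses. The response $\chi_t$ still appears in (13), and we do not show that it is small.

## AI USE STATEMENT

An AI model developed the argument and wrote this paper. The proofs have not been checked by a proof assistant, and no claim depends on numerical evidence.

## A THE POLAR JACOBIAN

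**Lemma A.1 (Classical).** *At full column rank the polar map is smooth, and its Jacobian is symmetric and positive semidefinite with trace $\kappa$.*

*Proof.* Write $M=PH$ with $H=(M^\top M)^{1/2}$. Both factors are smooth at full rank. The polar map commutes with left and right orthogonal multiplication, so we may take $M=\binom{\Sigma}{0}$ with $\Sigma=\operatorname{diag}(s_j)$. Differentiate $H^2=M^\top M$ and $M=PH$ in the direction $\binom XY$:

$$\dot H_{jk}=\frac{s_jX_{jk}+s_kX_{kj}}{s_j+s_k},\qquad \dot P=\binom{X-\dot H}{Y}\Sigma^{-1}.$$

The upper block of $\dot P$ has entries $(X_{jk}-X_{kj})/(s_j+s_k)$, and the lower block has entries $Y_{jk}/s_k$. The Jacobian thus has an orthogonal eigenbasis. Its eigenvalue is $0$ on symmetric $X$, $2/(s_j+s_k)$ on the skew pair $j<k$, and $1/s_k$ on each of the $m-r$ entries in column $k$ of $Y$. These sum to (3). □

## B ONE-SIDED INTEGRATION BY PARTS

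Condition on $\mathcal F_{t-1}$, drop the time index, and put $n=mr$. Dividing $M_i$ and $a_i$ by $a_i$ leaves $A_i$ and $d_i$ unchanged, so assume $M_i=B_i+G$. Let $\Omega$ be the open set of $G$ at which every fitted $M_i$ has full rank. It has probability one, and $A_i$, $u_i$ and $Q$ are smooth on it.

**Lemma B.1 (A moment from monotonicity).** *For every candidate,*

$$\mathbb E[(1+\|G\|)\,d_i]\le\Gamma:=n\Big[\frac{1+\|S\|}\sigma+\sqrt n+1\Big].$$

*Proof.* Only fitted candidates need an argument. Pick an entry $\alpha$ and condition on the other noise entries $Z_{-\alpha}$. The $m-1\ge r$ rows of $M_i$ that avoid $\alpha$ almost surely have rank $r$. Hence $f(G_\alpha)=(A_i)_\alpha$ is smooth on the whole real line. We have $|f|\le1$, and $f'=(J_i)_{\alpha\alpha}\ge0$ by Lemma A.1. Therefore $\int f'\le2$.

The density of $G_\alpha$ at $S_\alpha+\sigma z$ is $\varphi(z)/\sigma$, where the standard normal density satisfies $\varphi(z)\le\frac12$ and $|z|\varphi(z)\le\frac12$. Since $\|G\|\le\|S\|+\sigma\|Z_{-\alpha}\|+\sigma|Z_\alpha|$,

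$$\mathbb E\big[(1+\|G\|)(J_i)_{\alpha\alpha}\,\big|\,Z_{-\alpha}\big]\le\frac{1+\|S\|+\sigma\|Z_{-\alpha}\|+\sigma}{2\sigma}\int f'.$$

Take expectations, use $\mathbb E\|Z_{-\alpha}\|\le\sqrt n$, and sum over the $n$ entries. □

**Lemma B.2 (A lower bound on the divergence suffices).** *Let $F:\Omega\to\mathbb R^{m\times r}$ be bounded and $C^1$, and suppose the negative part of $\operatorname{div}F$ is integrable. Then $\operatorname{div}F$ is integrable and $\mathbb E\langle G-S,F\rangle=\sigma^2\mathbb E\operatorname{div}F$.*

*Proof.* Let $\rho(G)$ be the minimum of $(1+\|G\|)^{-1}$ and the values $s_r(M_i)$ over fitted $i$. This function is 1-Lipschitz and is positive exactly on $\Omega$. Because $m>r$, we have $1/s_r(M_i)\le d_i$. So $1/\rho\le1+\|G\|+\sum_id_i$ is integrable by Lemma B.1.

For $\varepsilon=1,\frac12,\frac13,\dots$, put $\zeta_\varepsilon=1-\varepsilon/\max(\rho,\varepsilon)$. These Lipschitz functions vanish outside the compact sets $\{\rho\ge\varepsilon\}\subset\Omega$ and increase to $1$ on $\Omega$. Almost everywhere, $\|\nabla\zeta_\varepsilon\|\le\min\{1/\rho,\ \varepsilon/\rho^2\}$. Ordinary integration by parts for the compactly supported Lipschitz field $\zeta_\varepsilon F$ gives

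$$\sigma^2\mathbb E[\zeta_\varepsilon\operatorname{div}F]=\mathbb E[\zeta_\varepsilon\langle G-S,F\rangle]-\sigma^2\mathbb E\langle\nabla\zeta_\varepsilon,F\rangle.$$

By dominated convergence, the right side tends to the finite number $\mathbb E\langle G-S,F\rangle$. On the left, apply monotone convergence to the positive and negative parts of $\operatorname{div}F$ separately. The negative part has a finite limit, so the positive part does too, and the identity follows. □

*Proof of Theorem 2.* Since $\operatorname{div}A_i=d_i\ge0$, Lemma B.2 applies to $F=A_i$ and gives (7).

On $\Omega$, differentiating (5) in a direction $E$ gives

$$DQ[E]=\sum_iq_i\big\{J_iE+\eta\langle\nabla u_i,E\rangle(A_i-Q)\big\},\qquad\text{so}\qquad\operatorname{div}Q=\sum_iq_id_i+\eta\chi. \tag{B.1}$$

Put $W=2\sqrt r\,\|G\|\sum_id_i$, which is integrable by Lemma B.1. By (6), $\operatorname{div}Q\ge\eta\chi\ge-\eta W$. Lemma B.2 therefore applies to $F=Q$ and gives (8). Substituting $\sum_iq_iu_i=\langle G,Q\rangle-\sigma^2\sum_iq_id_i$ gives (9).

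It remains to integrate over the past. We have $|u_i|\le\sqrt r\|G\|+\sigma^2d_i$ and $|\eta\chi|\le\operatorname{div}Q+2\bar\eta W$. Conditionally,

$$\mathbb Ed_i\le\Gamma,\qquad\mathbb EW\le2\sqrt r\,|I|\,\Gamma,\qquad\mathbb E\operatorname{div}Q=\sigma^{-1}\mathbb E\langle Z,Q\rangle\le\sqrt{nr}/\sigma.$$

These bounds depend on the past only through $\Gamma$, which is affine in the integrable variable $\|S_t\|$. □

## C THE PATHWISE POTENTIAL AND THE ORACLE

*Proof of (14).* Set

$$\Phi_t=\frac1{\eta_t}\log\frac{q_{t,\ell_t}}{\omega_{\ell_t}},\qquad\Psi_t=\frac1{\eta_t}\log\frac{\pi_{t,\ell_t}}{\omega_{\ell_t}}.$$

Then $\Psi_1=0$ and $\Phi_t\le L/\eta_t\le L/\eta_T$. By (5), the quantity $u_{t,i}-\eta_t^{-1}\log(q_{t,i}/\pi_{t,i})$ does not depend on $i$. Equating its value at $\ell_t$ with its $q_t$-average shows that the $t$-th summand of (14) is $\Phi_t-\Psi_t$. The whole sum is therefore $\Phi_T+\sum_{t\ge2}(\Phi_{t-1}-\Psi_t)$.

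At each of the $K-1$ switches, $\pi_{t,i}\ge\gamma\omega_i$ gives

$$\Phi_{t-1}-\Psi_t\le\eta_T^{-1}\big[L+\log(1/\gamma)\big].$$

At each of the other $T-K$ times, $\ell_t=\ell_{t-1}$. The denominator in (10) is at most one by the weighted arithmetic–geometric mean inequality. Hence $\pi_{t,i}/\omega_i\ge(1-\gamma)(q_{t-1,i}/\omega_i)^{k_t}$, and $k_t/\eta_t=1/\eta_{t-1}$ gives

$$\Phi_{t-1}-\Psi_t\le\eta_T^{-1}\log\frac1{1-\gamma}.$$

Together with $\Phi_T\le L/\eta_T$, these bounds add up to $C_K/\eta_T$. □

*Proof of Theorem 3.* The losses are integrable because $\mathbb E\|S_t\|<\infty$. The path is deterministic, so (7) and (9) give

$$R_Q-B^{\rm raw}_\ell=\mathbb E\sum_t\langle S_t,A_{t,\ell_t}-Q_t\rangle=\mathbb E\sum_t\Big[u_{t,\ell_t}-\sum_iq_{t,i}u_{t,i}+\sigma^2\eta_t\chi_t\Big].$$

Inserting (14) yields (13). The scores and $\eta_t\chi_t$ are integrable by Theorem 2. The remaining terms are bounded, since $\eta_t\ge\underline\eta$ and $0\le\mathrm{KL}(q_t\|\pi_t)\le-\log(\gamma\min_i\omega_i)$. □

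## D THE FULL DERIVATIVE UNDER A SAFETY ACTION

This appendix is not used for Theorems 2 and 3. It condenses the source's suppression argument.

**Proposition D.1.** *In the setting of Section 3 with $\epsilon_0>0$, the map $G_t\mapsto Q_t$ has a $C^1$ extension to all matrices, and $\|DQ_t\|_{\rm op}\le c(1+\|G_t\|^2)$ for a deterministic constant $c$. The full derivative is thus integrable when $\mathbb E\|S_t\|^2<\infty$.*

*Proof.* Use the conventions of Appendix B. By (3), a fitted $d_i$ is a sum of reciprocals of positive 1-Lipschitz functions, namely $s_j$ and $(s_j+s_k)/2$. Hence $\|\nabla d_i\|\le d_i^2$ and

$$\|\nabla u_i\|\le\sqrt r+\|G\|d_i+\sigma^2d_i^2. \tag{D.1}$$

The inequality $q_i\le e^{\eta(u_i-u_0)}/\pi_0$ implies

$$\sigma^2d_i\le2\sqrt r\|G\|+\eta^{-1}\log\frac1{\pi_0q_i}.$$

Square this and multiply by $q_i$. Using $\pi_0\ge\gamma\epsilon_0$, $\eta\ge\underline\eta$ and $x\log^2x\le1$ on $(0,1]$, we get $q_id_i^2\le c'(1+\|G\|^2)$ with $c'$ deterministic. Now (B.1), (D.1) and $\eta\le\bar\eta$ give the derivative bound on $\Omega$.

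For fitted $i$ and bounded $G$, the functions $e^{\eta u_i}$ and $e^{\eta u_i}A_i$ and their first derivatives are

$$O\big((1+d_i^2)e^{-\eta\sigma^2d_i}\big)=O\big(s_r(M_i)^2\big).$$

Since $s_r(M_i)$ is 1-Lipschitz and vanishes at rank loss, extending these functions by zero there makes them $C^1$. The denominator in (5) is at least $\pi_0e^{\eta u_0}>0$, so $Q$ is $C^1$ as well. The derivative bound extends from the dense set $\Omega$ by continuity. □
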